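# The Tight Complexity of Hypergradient Descent: $\kappa$ with Null Steps, $\sqrt{\kappa\kappa^\star}$ with Gradient Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online scaled gradient methods learn a matrix stepsize while they optimize. With ratio feedback, which requires the optimal value, their complexity is governed by the optimally preconditioned condition number $\kappa^\star$. The practical variant, OSGM-H, uses hypergradient feedback instead. Its best known worst-case bound has been the $O(\kappa\log(1/\varepsilon))$ of gradient descent. We determine its worst-case complexity for diagonal stepsizes, and find that it depends on what replaces a rejected proposal. With the usual null step it is $\Theta(\kappa\log(1/\varepsilon))$, even in two dimensions with $\kappa^\star=O(1)$. With a plain gradient step it is $\Theta(\sqrt{\kappa\kappa^\star}\log(1/\varepsilon))$. A nonmonotone learning rate removes the remaining gap to $\kappa^\star$ without using the optimal value.

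## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be $L$-smooth and $\mu$-strongly convex, with minimum $f^\star$ and condition number $\kappa=L/\mu$. Suppose that a closed convex set $\mathcal P$ of matrix stepsizes contains an unknown $P^\star\succ0$ such that, for all $x,y$,

$$\tfrac1{2\kappa^\star}\|y-x\|^2_{(P^\star)^{-1}}\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac12\|y-x\|^2_{(P^\star)^{-1}}.\tag{1}$$

The step $x-P^\star\nabla f(x)$ then contracts $f-f^\star$ by the factor $1-1/\kappa^\star$. On badly scaled problems, $\kappa^\star\ll\kappa$ already for diagonal $P^\star$.

The online scaled gradient methods (OSGM) of Gao, Chu, Ye and Udell [4, 5, 6] compete with $P^\star$ by running online gradient descent on one of two feedback functions:

$$r_x(P)=\frac{f(x-P\nabla f(x))-f^\star}{f(x)-f^\star},\qquad h_x(P)=\frac{f(x-P\nabla f(x))-f(x)}{\|\nabla f(x)\|^2}.$$

The ratio feedback $r_x$ gives complexity $O(\kappa^\star\log(1/\varepsilon))$ but needs $f^\star$. The hypergradient feedback $h_x$ gives OSGM-H, a safeguarded form of hypergradient descent [1, 2, 3]. Here and below, a complexity bound omits an additive term that does not depend on $\varepsilon$.

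OSGM-H has trajectory-dependent guarantees, and it converges superlinearly with full matrices when the Hessian is Lipschitz [3, 6]. Its worst-case bound under (1), however, involves only $\kappa$. Chu et al. note this contrast in [4, Section 5.2], and it persists in the recent stochastic extension [13, Table 1]. They ask whether the $\kappa^\star$ rate can be had without $f^\star$. We ask about the method already in use:

*How much of the gain from $\kappa$ to $\kappa^\star$ does hypergradient feedback deliver?*

The answer depends on the *landscape action*, the rule that accepts or rejects a proposed step. Existing analyses treat all monotone lookahead actions alike. Two natural ones turn out to have polynomially different complexities.

| Feedback | Rejected proposal replaced by | Learning rate | Coefficient of $\log(1/\varepsilon)$ | Source |
|---|---|---|---|---|
| ratio | no rejection needed | constant | $O(\kappa^\star)$ | [6] |
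| hypergradient | null step | constant | $\Theta(\kappa)$ | upper bound [6], Theorem 3.1 |
| hypergradient | gradient step | constant | $\Theta(\sqrt{\kappa\kappa^\star})$ | Theorems 2.1 and 3.2 |
| hypergradient | gradient step | rule (6) | $O(\kappa^\star)$ | Theorem 4.1 |

### 1.1 Contributions

**A worst-case speedup from hypergradient feedback.** If a rejected proposal is replaced by a gradient step, OSGM-H has complexity $O(\sqrt{\kappa\kappa^\star}\log(1/\varepsilon))$ for every candidate set. The method uses neither momentum nor knowledge of $f^\star$, $\mu$ or $\kappa^\star$.

**Matching lower bounds.** With diagonal stepsizes, this bound is tight for every $\kappa^\star$ between a universal constant and $\kappa$. With null steps there is no worst-case speedup at all. Both lower bounds hold on a fixed function in a fixed dimension as the iteration count tends to infinity, so they are not warm-up effects.

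**A learning rate that closes the gap.** For bounded $\mathcal P$, a nonmonotone learning rate gives OSGM-H complexity $O(\kappa^\star\log(1/\varepsilon))$. This answers Question 2 of [4] for such sets. By comparison, multidimensional backtracking [10] loses a factor of order $\sqrt n$, and an outer search for $f^\star$ loses a factor $\log(1/\varepsilon)$ [5, 8].

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_A^2=\langle x,Ax\rangle$. Set

$$g^k=\nabla f(x^k),\qquad \Delta_k=f(x^k)-f^\star,\qquad E_k=\|P_k-P^\star\|_F^2,\qquad T(x)=x-\tfrac1L\nabla f(x).$$

All algorithms stop if $g^k=0$. The class $\mathcal F(\kappa,\kappa^\star)$ consists of the $L$-smooth, $(L/\kappa)$-strongly convex functions that satisfy (1) with a diagonal $P^\star$. The constant $L$ is given to the algorithm.

**Structure of the paper.** Section 2 states the upper bound and Section 3 the two lower bounds. Section 4 introduces the new learning rate, and Section 5 lists open problems. All proofs are in the appendix.

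## 2 Landscape actions and the geometric mean

We study Monotone Lookahead OSGM-H [4, 6]. Given $x^1$ and $P_1\in\mathcal P$, iteration $k$ computes

$$x^{k+1/2}=x^k-P_kg^k,\qquad P_{k+1}=\Pi_{\mathcal P}\Big[P_k+\eta_k\frac{\nabla f(x^{k+1/2})(g^k)^\top}{\|g^k\|^2}\Big].\tag{2}$$

The second formula is a projected gradient step on $h_{x^k}$ with learning rate $\eta_k$. The next iterate is chosen by one of two actions.

- *Null action.* $x^{k+1}$ is whichever of $T(x^{k+1/2})$ and $x^k$ has the smaller value.
- *Fallback action.* $x^{k+1}$ is whichever of $T(x^{k+1/2})$ and $T(x^k)$ has the smaller value.

We say that the proposal is *accepted* if $T(x^{k+1/2})$ is chosen. Both actions use at most two gradients and two function values per iteration. Comparing with a gradient step is a standard safeguard, and it also appears in the accelerated variant in [3, Algorithm 3].

The starting point is the one-step inequality behind the lookahead analysis of [6].

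**Lemma 2.1 (Feedback and progress [6]).** *Under either action, if $0<\eta_k\le1/L$, then*

$$\Delta_{k+1}\le\Big(1-\frac1{\kappa^\star}\Big)\Delta_k+\frac{\|g^k\|^2}{2\eta_k}(E_k-E_{k+1}).$$

To see why the action matters, put $u_k=\|g^k\|^2/(2\Delta_k)\in[\mu,L]$. Then

$$h_{x^k}(P)=\frac{r_{x^k}(P)-1}{2u_k}.$$

Hypergradient feedback is thus ratio feedback with weights that vary by a factor of up to $\kappa$. In the learner's accounting, one productive iteration with $u_k\approx\mu$ pays for about $u/\mu$ rejected proposals with $u_k\approx u$.

The null action wastes those iterations. The fallback action gains a fraction $u/L$ of the gap in each of them, so it helps most where the feedback counts least. Balancing $\mu/(u\kappa^\star)$ against $u/L$ suggests the rate $1/\sqrt{\kappa\kappa^\star}$.

**Theorem 2.1 (Geometric mean rate).** *Use the fallback action with $\eta_k\equiv\eta\in(0,1/L]$. Every iteration decreases $\log\Delta_k+\frac\mu\eta E_k$ by at least $\frac2{\sqrt{\kappa\kappa^\star}}-\frac1\kappa$. In particular, if $\kappa^\star\le\kappa$, then*

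$$\Delta_{K+1}\le\Delta_1\exp\Big(\frac\mu\eta\|P_1-P^\star\|_F^2-\frac K{\sqrt{\kappa\kappa^\star}}\Big).$$

*Remark 1.* Potentials of this shape appear in [6], where for hypergradient feedback the benchmark is $\frac1LI$ and the certified rate is that of gradient descent. The new step is to average two progress bounds with weights that depend on $u_k$. The fallback action also guarantees $\Delta_{k+1}\le(1-1/\kappa)\Delta_k$ at every iteration.

## 3 Lower bounds for diagonal stepsizes

In this section $\mathcal P$ is the space of all diagonal matrices. The stepsizes stay bounded in both constructions, so the results also hold for any sufficiently large box.

Both examples have the form $f(x)=F(W^{1/2}x)$, where $W$ is diagonal with one small entry $\sigma$ and all other entries equal to $1$. We call the coordinate with entry $\sigma$ *soft* and the others *stiff*. Put $y=W^{1/2}x$ and $Q=WP$, and write $G=\nabla F(y)$ and $G^+=\nabla F(y^+)$. The proposal, the gradient step and the stepsize update become

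$$y^+=y-QG,\qquad T(y)=y-\tfrac1LWG,\qquad Q_{ii}\leftarrow Q_{ii}+\eta_k\frac{W_{ii}^2G_iG_i^+}{\langle G,WG\rangle}.\tag{3}$$

The soft stepsize moves at speed $\eta_k\sigma$ when the stiff partial derivatives vanish. It moves only at speed $\eta_k\sigma^2$ when they are comparable to $\|G\|$. We arrange for one step of the first kind to raise it and for rejected proposals of the second kind to lower it. In equilibrium, each accepted step then costs about $1/\sigma$ rejections.

Cycles have been used to obstruct the heavy-ball method [7, 11]. Here the iterates converge, and it is the learned stepsize and the pattern of rejections that recur.

### 3.1 The null action gives no speedup

**Theorem 3.1 (Null action).** *There is a universal constant $C$ such that for every $\kappa\ge C$, some $f\in\mathcal F(\kappa,C)$ on $\mathbb R^2$ has the following property. For every nonincreasing sequence $\eta_k\in(0,1/L]$ with $k\eta_k\to\infty$, there is a point $x^1$ from which the null action with $P_1=\frac1LI$ yields*

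$$\liminf_{K\to\infty}\frac1K\log\Delta_K\ge-\frac C\kappa.$$

This matches the known upper bound $(1-1/\kappa)^K$; see [6] and [4, Theorem 3.2]. On this same function, the coefficient of $\log(1/\varepsilon)$ is $O(\sqrt\kappa)$ under the fallback action and $O(1)$ under ratio feedback.

*Remark 2.* The theorem covers constant learning rates and rates proportional to $1/\sqrt k$. It also holds for AdaGrad and for the variant without lookahead [3, Algorithm 1]. The changes are given at the end of Appendix B.1.

### 3.2 The geometric mean is tight

**Theorem 3.2 (Fallback action).** *There is a universal constant $C$ with the following property. Let $C\le\kappa^\star\le\kappa$ and $\theta\in(0,1]$. Then there are $f\in\mathcal F(\kappa,\kappa^\star)$ on $\mathbb R^4$, a nonoptimal point $x^1$ and a diagonal $P_1$ for which the fallback action with $\eta=\theta/L$ yields*

$$\Delta_{K+1}\ge\tfrac12\Delta_1\exp\Big(-\frac{CK}{\sqrt{\kappa\kappa^\star}}\Big)\qquad\text{for all }K\ge0.$$

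*Each diagonal entry of $P_1$ is within a factor $C$ of the corresponding entry of $P^\star$.*

The example is a spiral around a narrow valley in the direction $\mathbf 1=(1,1,1)$. Its three walls are

$$\Phi_A=2y_3,\qquad\Phi_B=y_1+y_3-1+\tfrac12(y_1-y_2)^2,\qquad\Phi_C=3y_2-y_3-6.\tag{4}$$

Gradient descent on $\max\{\Phi_A,\Phi_B,\Phi_C\}$ with stepsize $\operatorname{Diag}(2,\frac23,1)$ visits the following points.

$$\begin{array}{c|ccc|c}
\text{point}&\Phi_A&\Phi_B&\Phi_C&\text{gradient}\\\hline
z_0=(0,0,0)&\mathbf{0}&-1&-6&(0,0,2)\\
z_1=(0,0,-2)&-4&\mathbf{-3}&-4&(1,0,1)\\
z_2=(-2,0,-3)&-6&-4&\mathbf{-3}&(0,3,-1)\\
z_3=(-2,-2,-2)&\mathbf{-4}&-5&-10&(0,0,2)
\end{array}\tag{5}$$

The third coordinate is soft. The step from $z_0$ raises its stepsize quickly. The step from $z_1$ lowers it slowly and lies on the boundary of acceptance.

We perturb this picture so that the algorithm spends exactly $N\asymp1/\sigma$ iterations near $z_1$ and ends each turn with its original stepsize. The fallback steps must cover only a short distance during that time, which requires $L\asymp N$ and hence $\kappa\asymp N^2\kappa^\star$. Halving the gap takes about $\kappa^\star$ turns, or $N\kappa^\star\asymp\sqrt{\kappa\kappa^\star}$ iterations.

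## 4 A learning rate that recovers $\kappa^\star$

The lower bounds exploit rapid fluctuations in the normalizer $\|g^k\|^2$. A learning rate can cancel them by replacing $\|g^k\|^2$ with a slowly decreasing target $Z_k$. The idea is related to variable target methods for the Polyak stepsize [9], although our target is for the squared gradient norm.

Set $Z_1=\|g^1\|^2$ and $\gamma_k=\frac2k\big(1+\log\frac{Z_1}{Z_k}\big)$, so that the method aims at about twice its average rate so far. Define

$$(Z_{k+1},\eta_k)=\begin{cases}\Big(e^{-\gamma_k}Z_k,\ \dfrac{\|g^k\|^2}{Le^{-\gamma_k}Z_k}\Big)&\text{if }\|g^k\|^2\le e^{-\gamma_k}Z_k\quad\text{(a hit)},\\[2mm](Z_k,\ 0)&\text{otherwise}\quad\text{(a miss)}.\end{cases}\tag{6}$$

**Theorem 4.1 (Target learning rate).** *Suppose $\mathcal P$ has Frobenius diameter at most $D$, and let $m=\lfloor e(\kappa+L^2D^2)\rfloor+1$. The fallback action with rule (6) satisfies*

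$$\Delta_K\le e\kappa\Delta_1\exp\Big(-\frac{K-m(m+3)}{2\kappa^\star}\Big).$$

The rule needs only $L$. The additive term $m(m+3)$ is large, and we have not optimized it. The theorem shows that the lower bound of Theorem 3.2 cannot extend to arbitrary learning rates.

## 5 Future directions and open problems

Our hard functions are not twice differentiable at their minimizers. They settle the worst case over $\mathcal F(\kappa,\kappa^\star)$, but not the asymptotic rate on a fixed $C^2$ function.

**Question 1.** Does diagonal OSGM-H with a constant learning rate attain $O(\kappa^\star\log(1/\varepsilon))$ on quadratics?

Theorem 3.1 uses the default initial stepsize and allows decaying learning rates. Theorem 3.2 uses a tuned $P_1$ and a constant learning rate.

**Question 2.** Does the $\sqrt{\kappa\kappa^\star}$ lower bound persist for $P_1=\frac1LI$ and for decaying learning rates?

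## 6 Conclusions

The worst-case benefit of hypergradient feedback is decided by the treatment of rejected proposals. Null steps can lose the entire gain from diagonal preconditioning. Gradient steps recover the square root of that gain, and with a constant learning rate no more. Replacing the fluctuating normalizer by a target recovers the rest.

# Appendix

## A Proof of results in Section 2

### A.1 Proof of Lemma 2.1

Write $g^+=\nabla f(x^{k+1/2})$, so that $\|\nabla h_{x^k}(P_k)\|_F=\|g^+\|/\|g^k\|$. The projection is nonexpansive and $h_{x^k}$ is convex. Hence

$$E_{k+1}\le E_k-2\eta_k\big[h_{x^k}(P_k)-h_{x^k}(P^\star)\big]+\eta_k^2\frac{\|g^+\|^2}{\|g^k\|^2}.$$

Multiplying by $\|g^k\|^2/(2\eta_k)$ gives

$$f(x^{k+1/2})-\tfrac{\eta_k}2\|g^+\|^2\le f(x^k-P^\star g^k)+\frac{\|g^k\|^2}{2\eta_k}(E_k-E_{k+1}).$$

By the descent lemma and $\eta_k\le1/L$, the left side is at least $f(T(x^{k+1/2}))\ge f(x^{k+1})$. The two inequalities in (1) give

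$$f(x^k-P^\star g^k)\le f(x^k)-\tfrac12\|g^k\|_{P^\star}^2\le f(x^k)-\Delta_k/\kappa^\star.\qquad\blacksquare$$

### A.2 Proof of Theorem 2.1

Let $\pi_k=1-\Delta_{k+1}/\Delta_k$. Lemma 2.1 and the inequality $f(x^{k+1})\le f(T(x^k))$ give, respectively,

$$\pi_k\ge\frac1{\kappa^\star}-\frac{u_k}\eta(E_k-E_{k+1}),\qquad\pi_k\ge\frac{u_k}L.$$

Since $u_k\ge\mu$, we may average these with weights $\mu/u_k$ and $1-\mu/u_k$. By the AM–GM inequality,

$$\pi_k+\frac\mu\eta(E_k-E_{k+1})\ge\frac\mu{u_k\kappa^\star}+\frac{u_k}L-\frac\mu L\ge\frac2{\sqrt{\kappa\kappa^\star}}-\frac1\kappa.$$

Now use $\log\Delta_k-\log\Delta_{k+1}\ge\pi_k$ and sum over $k$. $\blacksquare$

## B Proof of results in Section 3

All implied constants in this section are universal.

### B.1 Proof of Theorem 3.1

**A self-similar function of one variable.** Prescribe the following data.

| $t$ | $1/16$ | $1/4$ | $1$ |
|---|---|---|---|
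| $\phi$ | $1/512$ | $1/32$ | $1/2$ |
| $\phi'$ | $3/64$ | $1/2$ | $3/4$ |
| $\phi''$ | $61/64$ | $11/3$ | $61/64$ |

The secant slopes are $5/32$ and $5/8$, and each lies strictly between the slopes at the ends of its interval. So the data extend to a $C^2$ function on $[1/16,1]$ whose second derivative is positive and is constant near each node.

Put $\lambda=-1/4$ and extend $\phi$ to $\mathbb R$ by $\phi(\lambda t)=\lambda^2\phi(t)$. The data at $1/16$ and $1$ are consistent with this rule. Then redefine $\phi$ on $[1,\infty)$ to be its Taylor parabola at $1$, which changes nothing near $1$. The result is $C^1$, and $0<\underline m\le\phi''\le\overline m$ away from $0$ for some constants $\underline m<1$ and $\overline m>3$. Set $L=\overline m+1$.

**The stiff coordinate.** For a small constant $\zeta>0$, let $s_0=0$ and $s_j=\zeta4^{-j}$ for $j\ge1$. Define $\beta_j$ and $\tilde s_j$ by

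$$s_j-\tilde s_j=\frac{\beta_j}{L-1},\qquad\tilde s_j-s_{j+1}=\frac{\beta_j}L.\tag{7}$$

Then $\zeta4^{-j-1}\le|\beta_j|\le L\zeta4^{-j}$. We construct $F(s,t)=\frac12s^2+\phi(t)+\psi(s,t)$ such that, for all $j\ge0$,

$$F(s,t)=\begin{cases}\phi(t)+\frac12(s-s_j)^2&\text{within }4^{-j}/40\text{ of }(0,\lambda^j),\\\phi(t)+\frac12(s-\tilde s_j)^2+\beta_j(s-\tilde s_j)&\text{within }4^{-j}/40\text{ of }(0,\lambda^j/4).\end{cases}\tag{8}$$

On each of these discs, (8) requires $\psi$ to be an affine function with slope $O(\zeta4^{-j})$ and values $O(\zeta16^{-j})$. Multiply that function by a rescaled smooth cutoff that equals $1$ on the disc and is supported in the disc of twice the radius. Let $\psi$ be the sum of these products.

The larger discs are disjoint, so $\|\nabla^2\psi\|=O(\zeta)$. Fix $\zeta$ so small that $\|\nabla^2\psi\|\le\underline m/2$ and $|s_j|,|\tilde s_j|\le4^{-j}/80$. Then $F$ is $L$-smooth and $(\underline m/2)$-strongly convex, with minimum $F(0,0)=0$. Since $s_0=0$, we also have $\psi=0$ for $t\ge1/2$.

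Take $W=\operatorname{Diag}(1,\sigma)$ with $\sigma=2L/(\underline m\kappa)$. Then $f\in\mathcal F(\kappa,2L/\underline m)$, with $P^\star=(LW)^{-1}$.

**An invariant family of states.** Let $c_1=2/\zeta^2$. We choose a small constant $\rho>0$ and then assume $\sigma$ is sufficiently small, which is the condition $\kappa\ge C$. Consider states with $Q=\operatorname{Diag}(1/L,1+w)$. We say that iteration $k$ has

- *type A at level $j$* if $y=(s_j,\lambda^j(1+u))$ with $|u|\le32\rho$ and $-\rho\le w\le\rho/2$;
- *type B at level $j$* if $y=(\tilde s_j,\lambda^j(\frac14+v))$ with $|v|\le\frac52\rho$ and $-\rho+c_1\eta_k\sigma^2\le w\le\rho$.

For small $\rho$ and $\sigma$, all points evaluated in the next two steps lie in the discs of (8).

*Type A is followed by type B at the same level.* Here $G_1=0$, so $Q_{11}$ is unchanged and the proposal keeps $s=s_j$. By (7), the lookahead step moves $s$ to $\tilde s_j$. The new second coordinate is $\lambda^j(\frac14+v)$, where

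$$v=\tfrac34+u-(1+w)\big(\tfrac34+\tfrac{61}{64}u\big)+O(\sigma)=\tfrac3{64}u-\tfrac34w+O(\rho^2+\sigma).$$

Thus $|v|\le\frac94\rho+O(\rho^2+\sigma)\le\frac52\rho$. The value falls from about $16^{-j}/2$ to about $16^{-j}/32$, so the proposal is accepted. Since $G_2^+/G_2=\frac23+O(\rho)$, formula (3) gives

$$\tfrac12\eta_k\sigma\le w_{k+1}-w_k\le\eta_k\sigma.\tag{9}$$

Because $\eta_{k+1}\le\eta_k\le1$, the value $w_{k+1}$ lies in the range for type B.

*Type B is followed by type B at the same level or by type A at the next level.* Here $G_1=\beta_j$, so the proposal has $s=s_{j+1}$ by (7). After the lookahead step its second coordinate is $\lambda^{j+1}(1+u')$, where

$$u'=-4\Big[\tfrac14+v-(1+w)\big(\tfrac12+\tfrac{11}3v\big)\Big]-1+O(\sigma)=\tfrac{32}3v+2w+O(\rho^2+\sigma).$$

Thus $|u'|\le\frac{86}3\rho+O(\rho^2+\sigma)\le32\rho$. By (8), $G_1^+=0$. So $Q_{11}$ is again unchanged, and the lookahead step does not move $s$. Since $G_2G_2^+=16^{-j}(-\frac3{32}+O(\rho))$ and $\beta_j^2\ge\zeta^216^{-j-1}$,

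$$-c_1\eta_k\sigma^2\le w_{k+1}-w_k\le0.\tag{10}$$

The value at the candidate $T(y^+)$ minus the current value is

$$16^{-j}\Big[\tfrac1{16}\phi(1+u')-\phi(\tfrac14+v)\Big]=16^{-j}\Big[\tfrac3{64}u'-\tfrac12v+O(\rho^2)\Big]=16^{-j}\Big[\tfrac3{32}w+O(\rho^2+\sigma)\Big].$$

Acceptance therefore forces $w_k\le\rho/2$, and by (10) the next iteration has type A at level $j+1$. Rejection forces $w_k\ge-\rho/2$, and by (10) the next iteration has type B at level $j$.

**Reaching the family from $P_1=\frac1LI$.** Start at $y=(0,t_1)$ and write $p_k$ for the soft entry of $Q_k$, so $p_1=\sigma/L$. While all evaluated points have $t\ge1$, we have $s=0$, $Q_{11}=1/L$, and

$$p_{k+1}=p_k+\eta_k\sigma\big(1-\tfrac{61}{64}p_k\big).$$

This recursion does not involve $t_1$. Since $\sum\eta_k=\infty$, there is a first index $k_0$ with $p_{k_0}\ge1$, and $p_{k_0}\le1+\sigma$.

For $k<k_0$, the proposal and lookahead multiply $\phi'(t)$ by $(1-\frac{61}{64}p_k)(1-\frac{61\sigma}{64L})\in(0,1)$. Choose $t_1>1$ so that $\phi'(t_1)$ times the product of these factors equals $3/4$. Then $t$ decreases to exactly $1$ and every proposal is accepted. Iteration $k_0$ has type A at level $0$.

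**Counting.** Let $n_K$ be the number of type A iterations in $[k_0,K]$. By (9) and (10),

$$\tfrac12\sigma n_K-c_1\sigma^2K\le\sum_{k=k_0}^K\frac{w_{k+1}-w_k}{\eta_k}\le\frac{2\rho}{\eta_K}.$$

The last inequality is summation by parts, using $0\le w_k+\rho\le2\rho$ and the monotonicity of $\eta_k$. Hence $n_K\le2c_1\sigma K+o(K)$. The level at iteration $K$ is at most $n_K$, so $\Delta_K\ge16^{-n_K}/64$. Since $\sigma=O(1/\kappa)$, the theorem follows. $\blacksquare$

**The variants in Remark 2.** Without lookahead, replace the first equation of (7) by $\tilde s_j=s_j$ and omit the lookahead terms.

For AdaGrad, $\eta_k$ is a constant $\alpha\le1/(2L)$ divided by the root sum of squares of the diagonal hypergradients so far. Along the trajectory these have first entry zero and norm at most $1$, and the initial one has norm at least $1/2$. So $\eta_k$ is nonincreasing and $\alpha/\sqrt k\le\eta_k\le1/L$. Before iteration $k_0$ it does not depend on $t_1$. The proof uses no other property of $\eta_k$.

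### B.2 Proof of Theorem 3.2

Introduce parameters $\xi=(b,c,a,q,d)\in\mathbb R^7$, with $q\in\mathbb R^3$, near

$$\xi_0=\big(0,\ 0,\ \tfrac12,\ (2,\tfrac23,1),\ 0\big).$$

Define the affine functions

$$\ell_A=2y_3,\qquad\ell_B=y_1+y_3-1+b(y_1-y_2),\qquad\ell_C=3y_2-y_3-6+c(y_1-y_2)+d.$$

Their gradients are $g_A=(0,0,2)$, $g_B=(1+b,-b,1)$ and $g_C=(c,3-c,-1)$. Each satisfies $\langle g_i,\mathbf 1\rangle=2$. Let $\Phi_A=\ell_A$, $\Phi_B=\ell_B+\frac12(y_1-y_2)^2$ and $\Phi_C=\ell_C$. At $\xi_0$ these are the functions in (4).

For small $\delta>0$, put $y^\star=-\mathbf 1/\delta$ and

$$F_i(y)=\frac\delta4\Big(\frac2\delta+\ell_i(y)+\delta\ell_i(0)y_3\Big)^2+\delta\big[(y_1-y_3)^2+(y_2-y_3)^2\big]+\Phi_i(y)-\ell_i(y).$$

Every squared affine function here vanishes at $y^\star$, so $F_i$ is a quadratic form in $y-y^\star$. Expanding the first square gives

$$F_i=1/\delta+\Phi_i+O(\delta)\quad\text{coefficientwise, as polynomials in }y.\tag{11}$$

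The vectors $g_i+O(\delta)$, $(1,0,-1)$ and $(0,1,-1)$ are uniformly linearly independent. So the Hessians $H_i$ of $F_i$ satisfy $c_0\delta I\preceq H_i\preceq3I$ for a universal $c_0>0$.

We first glue the pieces together with a Moreau envelope, a standard device in convex interpolation [12].

**Lemma B.1 (Gluing).** *There are universal $\nu,r_0>0$ such that, for all small $\delta$ and all $\xi$ near $\xi_0$, some function $F$ has these properties:*

- *$F$ is $(1/\nu)$-smooth and $c_0\delta$-strongly convex;*
- *$F$ is positively homogeneous of degree two about $y^\star$;*
- *$F$ equals $F_A,F_B,F_C,F_A$ on the balls of radius $r_0$ about $z_0,z_1,z_2,z_3$, respectively.*

*Proof.* For $\nu\le1/6$, let $F_i^\sharp$ be the quadratic form in $y-y^\star$ with Hessian $H_i(I-\nu H_i)^{-1}$. Its Moreau envelope with parameter $\nu$ is $F_i$, and the proximal point of $y$ is $y-\nu\nabla F_i(y)$. Define

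$$F(y)=\min_z\Big\{\max_iF_i^\sharp(z)+\frac1{2\nu}\|y-z\|^2\Big\}.$$

This function is $(1/\nu)$-smooth and homogeneous, and $F\ge F_i$ for each $i$. The maximum is strongly convex with modulus $c_0\delta/(1-\nu c_0\delta)$, so $F$ is $c_0\delta$-strongly convex.

On a fixed bounded set, (11) gives

$$F_i^\sharp=F_i+\tfrac\nu2\langle\nabla F_i,(I-\nu H_i)^{-1}\nabla F_i\rangle=1/\delta+\Phi_i+O(\delta+\nu).$$

In each row of (5), the largest value exceeds the others by at least $1$. Let $i$ be the winning index at $z_j$, and let $\|y-z_j\|\le r_0$. If $r_0$, $\nu$, $\delta$ and $\|\xi-\xi_0\|$ are small, then $F_i^\sharp$ still attains the maximum at $z=y-\nu\nabla F_i(y)$. Substituting this $z$ gives $F(y)\le F_i(y)$. $\blacksquare$

For an integer $N$ and a number $\tau>0$, set

$$\sigma=a/N,\qquad W=\operatorname{Diag}(1,1,\sigma),\qquad L=N/\tau,\qquad\eta=\theta/L.$$

**Lemma B.2 (Closing the orbit).** *There is a universal $\omega_0>0$ with the following property. If $\omega:=\max\{\delta,\tau,1/N\}\le\omega_0$, then for some $\xi$ near $\xi_0$, iteration (3) with the fallback action takes $(z_0,\operatorname{Diag}(q))$ to $(z_3,\operatorname{Diag}(q))$ in exactly $N+2$ steps. No ties occur.*

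*Proof.* Let $\mathcal B$ be the closed ball of radius $\rho$ about $\xi_0$. We choose $\rho$ small and then $\omega_0$ small.

*A prescribed run.* For $\xi\in\mathcal B$, run (3) from $(y^0,Q_0)=(z_0,\operatorname{Diag}(q))$ with the decisions fixed in advance. Accept in iterations $0$, $N$ and $N+1$, and take the fallback step in iterations $1,\dots,N-1$. We will choose $\xi$ so that the run closes and the algorithm makes these same decisions.

We have $\nabla F(z_0)=g_A$ exactly. So iteration $0$ proposes $\bar z=(0,0,-2q_3)$, where $\nabla\Phi_B(\bar z)=g_B$. It changes only the soft entry of $Q$, by $\eta\sigma(\frac12+O(\omega))$.

Near $z_1$ and $z_2$ we have $\langle G,WG\rangle\ge1/2$. Gradients are uniformly bounded on the four balls. Hence each application of $T$ and each update of $Q$ is a change of size $O(1/L)$. There are $O(N)$ such changes, and $N/L\le\omega$. By induction, all evaluated points stay within $O(\rho+\omega)$ of the appropriate $z_j$, and:

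- $Q_k=\operatorname{Diag}(q)+O(\omega)$ throughout;
- for $1\le k\le N$, we have $y^k=\bar z+O(\omega)$, $G=g_B+O(\omega)$ and $G^+=g_C+O(\omega)$;
- $y^{N+2}=-\operatorname{Diag}(q)(g_A+g_B+g_C)+O(\omega)$.

*Choosing $\xi$.* Let $M_k=F(T((y^k)^+))-F(T(y^k))$. The algorithm rejects when $M_k>0$ and accepts when $M_k<0$. With $S=(1+b)^2+b^2$, the estimates above give the following, each up to an error $O(\omega)$ that is uniform on $\mathcal B$:

$$\begin{aligned}
(Q_{N+2}-Q_0)_{11}/(N\eta)&\approx(1+b)c/S,\\
(Q_{N+2}-Q_0)_{22}/(N\eta)&\approx-b(3-c)/S,\\
(Q_{N+2}-Q_0)_{33}/(\sigma\eta)&\approx\tfrac12-a/S,\\
y^{N+2}-z_3&\approx\big(2-q_1(1+b+c),\ 2-q_2(3-b-c),\ 2-2q_3\big),\\
\tfrac12(M_{N-1}+M_N)&\approx\Phi_C(\bar z-\operatorname{Diag}(q)g_B)-\Phi_B(\bar z).
\end{aligned}$$

Call the left sides $R(\xi)\in\mathbb R^7$ and the right sides $R_0(\xi)$. The map $R$ is continuous, $R_0$ is smooth, and $R_0(\xi_0)=0$.

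In the variable order $(b,c),a,q,d$, the Jacobian $J$ of $R_0$ at $\xi_0$ is block triangular. Its diagonal blocks are

$$\begin{pmatrix}0&1\\-3&0\end{pmatrix},\qquad-1,\qquad-\operatorname{Diag}(1,3,2),\qquad1.$$

So $J$ is invertible, and $\xi-J^{-1}R(\xi)=\xi_0+O(\rho^2+\omega)$ on $\mathcal B$. This continuous map sends $\mathcal B$ into itself. Brouwer's theorem gives $\xi\in\mathcal B$ with $R(\xi)=0$. For this $\xi$ we have $Q_{N+2}=Q_0$, $y^{N+2}=z_3$ and $M_{N-1}+M_N=0$.

*Checking the decisions.* By (5), $M_0=-3+O(\rho+\omega)$ and $M_{N+1}=-1+O(\rho+\omega)$. Both proposals are accepted.

For $1\le k\le N$, we have $M_k=M(y^k,Q_k)$ for a single polynomial $M$. By (11), its coefficients are within $O(\rho+\omega)$ of those of

$$\overline M(y,Q)=\Phi_C(y-Q\nabla\Phi_B(y))-\Phi_B(y),\qquad\text{taken at }\xi=\xi_0.$$

At $y=z_1$ and $Q=\operatorname{Diag}(2,\frac23,1)$,

$$\partial_{y_1}\overline M=\big\langle(0,3,-1),\ (1,0,0)-(2,-\tfrac23,0)\big\rangle-1=1.$$

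Both stiff products $G_iG_i^+$ are $O(\rho+\omega)$ in these iterations. So for $1\le k\le N-1$,

$$y^{k+1}-y^k=-\tfrac1L\big[(1,0,0)+O(\rho+\omega)\big],\qquad Q_{k+1}-Q_k=\tfrac1LO(\rho+\omega).$$

The mean value theorem gives $M_{k+1}-M_k=-\frac1L(1+O(\rho+\omega))<0$. Together with $M_{N-1}+M_N=0$, this yields

$$M_1>\dots>M_{N-1}>0>M_N.$$

These are exactly the prescribed decisions. $\blacksquare$

**Proof of Theorem 3.2.** We may assume $\omega_0\le\min\{\nu,1/10\}$. Fix $\tau=\omega_0$, take $\xi$ from Lemma B.2, and define

$$f(x)=F(x_1,x_2,\sqrt\sigma x_3)+\tfrac L2x_4^2.$$

The last coordinate makes $L$ the exact smoothness constant. Start from $x^1=0$ and $P_1=\operatorname{Diag}(q_1,q_2,q_3/\sigma,1/L)$, so that $x_4$ stays zero.

The function $f$ is $c_0\delta\sigma$-strongly convex. It satisfies (1) with $P^\star=\operatorname{Diag}(\nu,\nu,\nu/\sigma,1/L)$ and condition number $1/(c_0\nu\delta)$. Hence $P_1$ is entrywise comparable to $P^\star$, and $f\in\mathcal F(C_1N^2/\delta,\,C_1/\delta)$ for a universal $C_1$.

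Now $z_3-y^\star=(1-2\delta)(z_0-y^\star)$. By homogeneity, rescaling $y-y^\star$ by a positive factor rescales the later iterates and changes neither the stepsize updates nor the decisions. So the turn of Lemma B.2 repeats forever, and each turn multiplies the gap by $(1-2\delta)^2$. Since $\Delta_k$ is nonincreasing and $\delta\le1/10$,

$$\Delta_{K+1}\ge\Delta_1(1-2\delta)^{2(K/N+1)}\ge\tfrac12\Delta_1e^{-5\delta K/N}.$$

Finally, choose

$$N=\big\lceil\omega_0^{-1}\sqrt{\kappa/\kappa^\star}\,\big\rceil,\qquad\delta=\frac{4C_1}{\omega_0^2\kappa^\star}.$$

Then $1/N\le\omega_0$, and $\delta\le\omega_0$ once $\kappa^\star\ge C$. Also $C_1N^2/\delta\le\kappa$ and $C_1/\delta\le\kappa^\star$, so $f\in\mathcal F(\kappa,\kappa^\star)$. Since $\delta/N=O(1/\sqrt{\kappa\kappa^\star})$, the theorem follows. $\blacksquare$

## C Proof of results in Section 4

### C.1 Proof of Theorem 4.1

**A bounded potential.** We have $\Delta_k\le Z_k/(2\mu)$ for all $k$. This holds at $k=1$ by strong convexity. A miss preserves it by monotonicity, and after a hit

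$$\Delta_{k+1}\le\Delta_k\le\|g^k\|^2/(2\mu)\le Z_{k+1}/(2\mu).$$

Therefore $V_k:=2L\Delta_k/Z_k+L^2E_k$ lies in $[0,\kappa+L^2D^2]$.

**Few misses occur while the target rate is achievable.** Suppose $\gamma_k\le1/\kappa^\star$. At a hit, $\eta_k\le1/L$. Multiplying Lemma 2.1 by $2L/Z_{k+1}$ gives

$$V_{k+1}\le\Big(1-\frac1{\kappa^\star}\Big)e^{\gamma_k}\frac{2L\Delta_k}{Z_k}+L^2E_k\le V_k.$$

At a miss, $P_k$ and $Z_k$ do not change, and the fallback action gives

$$V_{k+1}\le V_k-\|g^k\|^2/Z_k\le V_k-1/e.$$

So any run of consecutive iterations with $\gamma_k\le1/\kappa^\star$ contains at most $m-1$ misses.

**The target rate recovers.** By (6), a hit gives $\gamma_{k+1}=\frac{k+2}{k+1}\gamma_k$, and a miss gives $\gamma_{k+1}=\frac k{k+1}\gamma_k$.

Let $j\le K$ be the last index with $\gamma_j>1/\kappa^\star$. It exists because $\gamma_1=2$. At most $m$ of the iterations $j,\dots,K-1$ are misses. Since $k/(k+2)$ is increasing and less than $1$,

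$$\gamma_K\ge\gamma_j\,\frac{K+1}{j+1}\prod_{k=j}^{j+m-1}\frac k{k+2}=\gamma_j\,\frac{(K+1)j}{(j+m)(j+m+1)}\ge\frac1{\kappa^\star}\cdot\frac{K+1}{K+1+m(m+3)}.$$

It follows that

$$1+\log\frac{Z_1}{Z_K}=\frac{K\gamma_K}2\ge\frac{K-m(m+3)}{2\kappa^\star}.$$

Combining this with $\Delta_K\le Z_K/(2\mu)$ and $Z_1\le2L\Delta_1$ proves the theorem. $\blacksquare$
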